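# Fundamental Limits and a Rate-Optimal Semidefinite Estimator under the Hard-PMI Index Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unit vector in $\mathbb C^d$ is observed through $T$ indices, each naming the largest of $N$ phaseless measurements. This is the hard precoding matrix indicator (PMI) rule of limited-feedback MIMO systems. We show that the smallest error achievable by any non-adaptive design has order $d/(NT)$, with no logarithmic factor, once $T\gtrsim d+\log N$. For every fixed codebook under Haar probing, we also determine the exact asymptotic minimax risk. It depends on the codebook only through the Gaussian perimeter of its decision regions. One semidefinite program, with no tuning parameter, attains both rates. Well-separated codebooks, the traditional choice, have error of order $d/(T\sqrt{\log N})$ for $T\ge d$ under the best orthonormal probing, whereas a two-port co-phasing codebook is order-optimal. The same program recovers a rank-$r$ channel with error $O(rd/(NT))$, which is optimal up to one logarithm.

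## 1 Introduction

We consider the recovery of a unit vector $h\in\mathbb C^d$, up to a global phase, from the indices
$$I_t=\operatorname*{arg\,max}_{i\in[N]}|a_{t,i}^*h|^2,\qquad t=1,\dots,T.\tag{1.1}$$
Here $d,N\ge2$, and ties go to the smallest index.

The model describes PMI feedback in a frequency-division duplex (FDD) system. The base station sends pilots through a probing matrix $Q_t\in\mathbb C^{d\times p}$, where $2\le p\le d$. The user compares $Q_t^*h$ with a *codebook* $\mathcal V=\{v_1,\dots,v_N\}$ of unit vectors spanning distinct lines in $\mathbb C^p$, and reports the best match. Thus $a_{t,i}=Q_tv_i$. Chen, Hu, Jiang, Meng, Wei and Zhang [1] analyzed maximum likelihood under a Gumbel–Softmax surrogate for (1.1). They left open the recovery limit of the hard rule itself, the design of algorithms attaining it, and the case of matrix-valued channels.

We measure error by $\sin(x,h)=\sqrt{1-|x^*h|^2}=\|xx^*-hh^*\|_F/\sqrt2$ for unit $x$. Its square is one minus the beam precision used in [1]. A *design* is a possibly random array $(a_{t,i})$, chosen before any feedback and known to the estimator. Its risk is
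$$\inf_{\hat h}\ \sup_{\|h\|=1}\big(\mathbb E\sin^2(\hat h,h)\big)^{1/2},$$
where randomized estimators are allowed. We study three risks,
$$\mathcal R_T^\star(N)\le\mathcal R_T^{\rm orth}(\mathcal V)\le\mathcal R_T^{\rm Haar}(\mathcal V).$$
The first is the infimum over all designs. The second is the infimum over designs $a_{t,i}=Q_tv_i$ with $Q_t^*Q_t=I_p$. The third is the risk when these $Q_t$ are independent and Haar distributed.

### 1.1 Related Work

**Recovery from hard indices.** The closest work is by Chen, Li, Liu and Wei [2], who treat real signals under Haar probing. They bound the error of consistent estimators, and of global minimizers of a nonconvex softmax loss, by $d/T$ times a logarithm. For dense codebooks they gain a factor of the covering radius. For Grassmannian packings this gives $N^{-1/(p-1)}d/T$ up to logarithms, which already has the form $d/(NT)$ when $p=2$.

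Their lower bound has order $d/(\kappa T\log(eNT/d))$, where $\kappa$ is the mean number of vertex pairs in a random planar projection of the symmetrized codebook. This $\kappa$ is a real counterpart of our perimeter, but it does not appear in their upper bounds. We follow [2] in reducing lower bounds to the entropy of one report. We go further by giving a convex estimator, the exact asymptotic risk of every complex codebook, and lower bounds against arbitrary designs. For vector channels no logarithmic gap remains.

**Quantized phase retrieval.** Mroueh and Rosasco [3] analyze a spectral method for pairwise intensity comparisons. For real threshold measurements, Chen and Yuan [4] obtain error $(d/T)\log^2(T/d)$ by gradient descent. Their guarantee is uniform over signals, whereas ours hold for each fixed signal. Our use of lifting and positivity descends from PhaseLift [5]. Retaining only the measurements close to a decision boundary is an idea used for sign measurements in [6]. Our treatment of matrix channels borrows the linearization used in phase-only sensing [7].

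**Poisson limits.** Poisson limits are classical for models with discontinuous likelihoods [8]. Poisson hyperplane tessellations model one-bit compression in [9]. An exact $1/T$ learning curve for the perceptron was derived by statistical mechanics in [10].

**Limited feedback.** Grassmannian codebook design separates the codewords in order to optimize a single report [11]. Li et al. [12] use the linearity of PMI constraints in the lifted variable within an adaptive cutting-plane method for covariance reconstruction.

### 1.2 Main Contributions

- **A convex estimator for every codebook.** A single semidefinite program obeys finite-sample bounds with absolute constants and no separation assumption (Theorem 3.1).
- **The limit over all non-adaptive designs.** We prove $\mathcal R_T^\star(N)\asymp d/(NT)$ for $T\gtrsim d+\log N$ (Theorem 3.2).
- **The exact effect of the codebook.** We prove $T\,\mathcal R_T^{\rm Haar}(\mathcal V)\to\kappa_d/\operatorname{Per}(\mathcal V)$, where $\kappa_d\asymp d$ depends only on $d$ (Theorem 3.3). For separated codebooks we find the order of the risk for every $T$ (Theorem 3.4).
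- **Matrix-valued channels.** The same program attains error $O(rd/(NT))$ at rank $r$, and this is optimal up to one logarithm (Theorem 3.5).

**Analytical challenges.** Under orthonormal probing, $I_d/d$ satisfies every lifted PMI constraint, so feasibility alone is useless. We choose an objective that makes the part of the solution orthogonal to $h$ smaller than its tangential error. Reports near a decision boundary then control the tangential error. For the lower bounds, estimating entropy through the probability of a changed index loses a logarithm. We instead use the Gaussian measure of tubes around the decision regions. These regions are not convex, but their sections are either convex or inversions of planar convex sets.

### 1.3 Notation and Organization

We write $^*$ for the conjugate transpose and $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^*Y)$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_1$ is the nuclear norm. The Euclidean distance to a set is $\operatorname{dist}$. A standard Gaussian has independent $\mathcal{CN}(0,1)$ entries unless it is called real, and $\Phi$ is the real standard normal distribution function. The constants $c,C,C_0,C_1$ are positive and absolute; $c$ and $C$ may vary between occurrences.

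Section 2 defines the estimator and Section 3 states the results. Section 4 proves the theorems, Section 5 proves the lemmas, and Section 6 concludes.

## 2 Semidefinite Programming (SDP) Estimator

Put $A_{t,i}=a_{t,i}a_{t,i}^*$ and $\bar A_t=N^{-1}\sum_iA_{t,i}$. Let $\hat X$ be any solution of
$$\begin{aligned}\text{maximize}\quad&\sum_{t=1}^T\langle A_{t,I_t}-\bar A_t,X\rangle\\ \text{subject to}\quad&X\succeq0,\quad\operatorname{tr}X=1,\quad\langle A_{t,I_t}-A_{t,j},X\rangle\ge0\ \text{ for all }t,j.\end{aligned}\tag{2.1}$$
Let $\hat h_T$ be a leading unit eigenvector of $\hat X$. The program has one $d\times d$ variable and $T(N-1)$ nontrivial inequalities, and $hh^*$ is feasible.

The program can also be read off from the likelihood in [1]. At temperature $\tau$, the lifted loss of round $t$ is
$$\log\sum_j\exp\big(\langle A_{t,j}-A_{t,I_t},X\rangle/\tau\big).$$
It stays bounded as $\tau\to0$ exactly when the inequalities of that round hold. As $\tau\to\infty$, it equals $\log N-\tau^{-1}\langle A_{t,I_t}-\bar A_t,X\rangle+O(\tau^{-2})$. Thus (2.1) takes its constraints from zero temperature and its objective from infinite temperature.

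## 3 Performance Guarantees and Fundamental Limits

### 3.1 Geometry of a codebook

Let $P_i=v_iv_i^*$ and $m(x)=\max_i|v_i^*x|$, and let $\iota(x)$ be the maximizing index. For $i\ne j$, the matrix $P_i-P_j$ has rank two and trace zero. It is therefore a positive multiple of $b_+b_+^*-b_-b_-^*$, where $b_\pm=b_\pm^{ij}$ form an orthonormal basis of $\operatorname{span}(v_i,v_j)$. Define
$$M_{ij}(x)=|b_+^*x|-|b_-^*x|,\qquad M(x)=\min_{j\ne\iota(x)}M_{\iota(x)j}(x).$$
The decision regions are the cones $\Omega_i=\{x:M_{ij}(x)\ge0\text{ for all }j\ne i\}$. Each $M_{ij}$ is $\sqrt2$-Lipschitz, and $|M_{ij}(x)|/\sqrt2$ is the distance from $x$ to the bisector $\{M_{ij}=0\}$.

For a standard Gaussian $g\in\mathbb C^p$, define the *gain*, the *margin profile* and the *perimeter* by
$$\Lambda=\mathbb E\,m(g)^2,\qquad\varphi(\epsilon)=\mathbb P\{\sqrt p\,M(g/\|g\|)\le\epsilon\},\qquad\operatorname{Per}(\mathcal V)=\lim_{\epsilon\downarrow0}\frac{\mathbb P\{M(g)\le\epsilon\}}{\epsilon}.$$
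The limit exists, and is positive and finite, by Lemmas 4.2 and 4.3. It is the sum of the Gaussian surface areas of the regions $\Omega_i$.

The *co-phasing codebook* is
$$v_k=2^{-1/2}\big(1,e^{2\pi\mathrm ik/N}\big)^{\mathsf T}\in\mathbb C^2,\qquad k\in[N].$$
It reports which of $N$ equal sectors contains $\arg(x_2/x_1)$.

### 3.2 Non-asymptotic bounds for the SDP

**Theorem 3.1 (Every codebook).** Fix a codebook and a unit vector $h$, and use Haar probing.

(a) For every $T\ge1$, $\ \mathbb E\sin^2(\hat h_T,h)\le Cd/(T\Lambda)$.

(b) If $\epsilon>0$, $u\ge0$ and $T\varphi(\epsilon)\ge C_1(d+u)$, then $\sin(\hat h_T,h)\le C\epsilon$ with probability at least $1-Ce^{-u}$.

### 3.3 The limit over all designs

**Theorem 3.2 (Fundamental limit).** For all $d$, $N$ and $T$,
$$\mathcal R_T^\star(N)\ge c\min\Big\{1,\frac d{NT}\Big\}.$$
If $T\ge C(d+\log N)$, then with the co-phasing codebook and Haar probing, $\hat h_T$ has root-mean-square error at most $Cd/(NT)$ for every $h$.

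The lower bound allows arbitrary measurement vectors. In particular, it covers unequal pilot powers and codebooks that change from round to round.

### 3.4 The risk of a given codebook

Let $\gamma_1<\gamma_2<\cdots$ be a unit-rate Poisson process on $(0,\infty)$. Independently, let $\theta_1,\theta_2,\dots$ be independent uniform unit vectors in $\mathbb R^{2d-2}$. Let $\zeta$ be a uniform point of the almost surely bounded polytope
$$Z=\{z\in\mathbb R^{2d-2}:\langle\theta_k,z\rangle\le\gamma_k\text{ for all }k\},$$
and set
$$\kappa_d=\frac{\Gamma(d-\frac12)}{2\,\Gamma(d)}\big(\mathbb E\|\zeta\|^2\big)^{1/2}.$$

**Theorem 3.3 (Perimeter law).** Let $\mathcal V$ be any codebook.

(a) There is $C_{\mathcal V}$, independent of $d$, such that for $T\ge C_{\mathcal V}d$,
$$\frac{c\,d}{T\operatorname{Per}(\mathcal V)}\le\mathcal R_T^{\rm orth}(\mathcal V)\le\mathcal R_T^{\rm Haar}(\mathcal V)\le\frac{C\,d}{T\operatorname{Per}(\mathcal V)}.$$
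The upper bound is achieved by $\hat h_T$.

(b) For every fixed $d\ge p$,
$$\lim_{T\to\infty}T\,\mathcal R_T^{\rm Haar}(\mathcal V)=\frac{\kappa_d}{\operatorname{Per}(\mathcal V)}.$$
Consequently $cd\le\kappa_d\le Cd$.

**Theorem 3.4 (Separated codebooks).** Suppose $|v_i^*v_j|\le\mu<1$ for $i\ne j$. For every $T\ge1$, both $\mathcal R_T^{\rm orth}(\mathcal V)$ and $\mathcal R_T^{\rm Haar}(\mathcal V)$ lie within factors depending only on $\mu$ of
$$\min\left\{1,\ \sqrt{\frac d{T\log N}},\ \frac d{T\sqrt{\log N}}\right\}.\tag{3.1}$$
Under Haar probing, $\hat h_T$ achieves this order.

**Remark 3.1.** By Theorem 3.3(b), the number of rounds needed for a small target error is asymptotically inversely proportional to the perimeter. Section 5.2 shows that co-phasing has perimeter $N\sqrt{\pi/8}$, while an orthonormal codebook has perimeter at most $2(\sum_{k=2}^N1/k)^{1/2}$. With equally many feedback bits per round, the orthonormal codebook asymptotically needs more than $1.9$ times as many rounds when $N=8$, and more than $5.7$ times as many when $N=32$.

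**Remark 3.2.** The improvement need not involve a new codebook. Suppose the user holds the $N\times N$ DFT codebook and $T\ge Cd$. Every orthonormal design has risk at least $cd/(T\sqrt{\log N})$. Setting all but the first two columns of a Haar $Q_t$ to zero produces co-phasing measurements, and the risk falls to $O(d/(NT))$.

### 3.5 Matrix-valued channels

For a nonzero channel $H\in\mathbb C^{d\times r}$, put $\Sigma=HH^*/\|H\|_F^2$. The report is now $I_t=\arg\max_i\langle A_{t,i},\Sigma\rangle$. Selecting among multi-stream codewords $V_i$ by received power corresponds to $A_{t,i}=Q_tV_iV_i^*Q_t^*$. We write $\sin(X,\Sigma)$ for the sine of the angle in the Frobenius inner product.

**Theorem 3.5 (Rank $r$).**

(a) Use the co-phasing codebook and independent standard Gaussian $Q_t\in\mathbb C^{d\times2}$. If $T\ge Crd$, then for each $\Sigma$, with probability at least $1-e^{-d}$, every solution of (2.1) satisfies
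$$\sin(\hat X,\Sigma)\le C\frac{rd}{NT}.$$

(b) Let $r\le d/2$ and $T\ge rd$. For every non-adaptive choice of Hermitian matrices $A_{t,i}$ and every estimator $\hat\Sigma$, there is a channel for which, with probability at least $1/4$,
$$\sin(\hat\Sigma,\Sigma)\ge\frac{c\,rd}{NT\log(eNT/(rd))}.$$

## 4 Proofs of Main Results

### 4.1 Auxiliary Lemmas

We use the Bernstein, Hoeffding, Chernoff, Gaussian Poincaré and Sudakov inequalities, and standard net arguments, as in [13, 14]. Gaussian concentration takes the form $\mathbb Ee^{t(f(g)-\mathbb Ef(g))}\le e^{t^2/4}$ for 1-Lipschitz $f$. For independent copies of a nonnegative variable $X$,
$$\mathbb P\Big\{\sum_{t\le T}X_t\le\tfrac12T\,\mathbb EX\Big\}\le\exp\Big(-\frac{T(\mathbb EX)^2}{8\,\mathbb EX^2}\Big).\tag{4.1}$$

Let $G\in\mathbb C^d$ be standard Gaussian, and let $g$ consist of its first $p$ coordinates. Then $y=g/\|G\|$ is independent of $\|G\|$ and has the law of $Q_t^*h$ under Haar probing.

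**Lemma 4.1 (Moments of the objective).** Put $\lambda=\Lambda-1$, $\bar P=N^{-1}\sum_iP_i$, $B(x)=P_{\iota(x)}-\bar P$ and $F(x)=x^*B(x)x\ge0$. Then $\lambda>0$, and
$$\|B(x)\|_1\le\frac{C\lambda}{\Lambda},\qquad\mathbb EF(y)=\frac\lambda d,\qquad\mathbb EF(y)^2\le\frac{C\lambda^2}{d^2}.$$
Moreover, $\|B(y)y\|$ has sub-Gaussian norm at most $C\lambda/\sqrt{\Lambda d}$.

**Lemma 4.2 (Nearby walls).** Let $n_\epsilon(x)=\#\{j\ne\iota(x):M_{\iota(x)j}(x)\le\epsilon\}$. The limit defining $\operatorname{Per}(\mathcal V)$ exists and is finite. Put $\nu=\operatorname{Per}(\mathcal V)\,\Gamma(d)/\Gamma(d-\frac12)$. As $\epsilon\downarrow0$,
$$\mathbb En_\epsilon(g)=\operatorname{Per}(\mathcal V)\epsilon+o(\epsilon),\qquad\mathbb P\{M(y)\le\epsilon\}=\nu\epsilon+o(\epsilon),\qquad\mathbb P\{n_\epsilon(y)\ge2\}=o(\epsilon).$$
Also, $\varphi(\epsilon)/\epsilon$ has a limit between $\operatorname{Per}(\mathcal V)/\sqrt2$ and $\operatorname{Per}(\mathcal V)$.

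**Lemma 4.3 (Margin profiles).** Every codebook satisfies $\varphi(\epsilon)\ge c\min\{1,\epsilon\sqrt\Lambda\}$. The co-phasing codebook satisfies $\varphi(\epsilon)\ge\min\{1,N\epsilon/(2\pi)\}$.

For a list $a=(a_1,\dots,a_N)$ of vectors, define the conditional Shannon entropy
$$\mathsf H_a(\epsilon)=H\big(\operatorname*{arg\,max}_i|a_i^*(g+\epsilon w)|\ \big|\ g\big),$$
where $g,w$ are independent standard Gaussians in the space of the $a_i$.

**Lemma 4.4 (Entropy of one report).**

(a) Every list of $N$ vectors satisfies $\mathsf H_a(\epsilon)\le CN\epsilon$.

(b) Every codebook satisfies $\mathsf H_{\mathcal V}(\epsilon)\le C\operatorname{Per}(\mathcal V)\epsilon$ for $0<\epsilon\le\epsilon_0(\mathcal V)$.

(c) Under the hypothesis of Theorem 3.4, $\mathsf H_{\mathcal V}(\epsilon)\le C_\mu(\epsilon\sqrt{\log N}+\epsilon^2\log N)$.

**Lemma 4.5 (Fano bound).** Let $r\le d/2$, let $g,w\in\mathbb C^{d\times r}$ be independent standard Gaussians, and put $x=g+\epsilon w$. Let $J$ be a finite-valued function of $x$ with $H(J\mid g)\le rd$. Let $\hat P$ be a rank-$r$ orthogonal projector computed from $J$ and independent randomness. Then
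$$\mathbb P\{\|(I-\hat P)x\|_F\ge c\epsilon\sqrt{rd}\}\ge\tfrac12.$$

**Lemma 4.6 (Phase measurements).** Let $q_t,q_t'\in\mathbb C^d$, $t\le k$, be independent standard Gaussians, where $k\ge d$. Put
$$\vartheta_t=\arg(q_t^*\Sigma q_t'),\qquad\zeta_t(X)=e^{-\mathrm i\vartheta_t}q_t^*Xq_t'.$$
Then $\vartheta_t$ is uniform and independent of the functional $\zeta_t$. With probability at least $1-e^{-4d}$, all Hermitian $\Delta$ satisfy
$$\frac1k\sum_t|\zeta_t(\Delta)|\le2\|\Delta\|_F+C\sqrt{d/k}\,\|\Delta\|_1,$$
and those with $\langle\Delta,\Sigma\rangle=0$ also satisfy
$$\frac1k\sum_t(\operatorname{Im}\zeta_t(\Delta))_+\ge c\|\Delta\|_F-C\sqrt{d/k}\,\|\Delta\|_1.$$

### 4.2 Proof of Theorem 3.1

Put $D=d+u$ and $\eta=\sqrt{D/(T\Lambda)}$. Write $y_t=Q_t^*h$ and $Q_t=hy_t^*+W_t$, so that $W_t^*W_t=I-y_ty_t^*$.

Given $(y_t)$, the $W_t$ are independent, and each is invariant under unitary maps of $h^\perp$. Hence, if $n\in\mathbb C^p$ is determined by $y_t$, then $W_tn$ is conditionally uniform on a sphere in $h^\perp$. Its sub-Gaussian norm is at most $C\|n\|/\sqrt d$.

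Decompose
$$\hat X=(1-\sigma)hh^*+zh^*+hz^*+Y,$$
where $z\in h^\perp$, $Y\succeq0$ acts on $h^\perp$, and $\sigma=\operatorname{tr}Y$. Since $\hat X^2\preceq\hat X$, we have $\|z\|^2\le\sigma$.

**The objective controls $\sigma$.** Suppose that $\eta$ is below a small absolute constant. With $B_t=B(y_t)$, set
$$\alpha=\sum_tF(y_t),\qquad\xi=\sum_tW_tB_ty_t,\qquad E=\sum_tW_tB_tW_t^*.$$
Comparing the objective values of $\hat X$ and $hh^*$ gives
$$\sigma\alpha\le2\|\xi\|\|z\|+\sigma\lambda_{\max}(E).\tag{4.2}$$
By Lemma 4.1, (4.1) and Bernstein's inequality, with probability at least $1-Ce^{-cT}$,
$$\alpha\ge\frac{T\lambda}{2d},\qquad\sum_t\|B_ty_t\|^2\le\frac{CT\lambda^2}{\Lambda d}.$$
Condition on such $(y_t)$. Hoeffding's inequality on a net gives, with probability at least $1-Ce^{-u}$,
$$\|\xi\|\le C\sqrt{D/d}\,\Big(\sum_t\|B_ty_t\|^2\Big)^{1/2}\le C\eta\,\frac{T\lambda}d.$$

The conditional mean of $W_tB_tW_t^*$ is a multiple of the identity on $h^\perp$. Its trace is $\operatorname{tr}(B_t(I-y_ty_t^*))=-F(y_t)\le0$. For unit $x$, diagonalizing $B_t$ shows that $x^*W_tB_tW_t^*x$ has subexponential norm at most $C\|B_t\|_1/d$. Bernstein's inequality on a net therefore gives, with probability at least $1-Ce^{-u}$,
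$$\lambda_{\max}(E)\le\frac{C\lambda}{\Lambda d}\big(\sqrt{TD}+D\big)\le C\eta\,\frac{T\lambda}d.$$
Substituting into (4.2), we obtain
$$\sigma\le C_0\eta\|z\|.\tag{4.3}$$

We may assume $C_0\eta\le1$. Then $\|\hat X-hh^*\|_F^2\le2\sigma^2+2\|z\|^2\le4\|z\|^2$. Since $\hat h_T\hat h_T^*$ is a nearest rank-one projector to $\hat X$,
$$\sin(\hat h_T,h)\le\sqrt2\,\|\hat X-hh^*\|_F\le3\|z\|.\tag{4.4}$$
Also, $\|z\|^2\le\sigma$ and (4.3) give $\|z\|\le C_0\eta$. Thus
$$\mathbb P\{\sin(\hat h_T,h)>C\eta\}\le Ce^{-u}+Ce^{-cT},$$
and this bound is trivial when $\eta$ is not small. Integrating the tail proves (a), because $e^{-cT}\le C/T$ and $\Lambda\le p\le d$.

**Many rounds lie near a wall.** Now assume $T\varphi(\epsilon)\ge C_1D$. We may suppose $\epsilon\le1/4$. For large $C_1$, $\eta$ is small and (4.3) holds with probability at least $1-Ce^{-u}$.

Let $L$ be an absolute constant, to be fixed before $C_1$. Call round $t$ *useful* if
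$$M(y_t)\le\epsilon\sqrt{2/d}\qquad\text{and}\qquad m(y_t)\ge L\eta/\sqrt d.$$
The norm and direction of $y_t$ are independent, and $\mathbb P\{\|y_t\|^2\le2p/d\}\ge1/2$. So the first condition has probability at least $\varphi(\epsilon)/2$. Since $\mathbb P\{|v_1^*y_t|^2<s\}\le ds$, the second fails with probability at most $L^2\eta^2\le L^2\varphi(\epsilon)/C_1$.

For large $C_1$, a round is therefore useful with probability at least $\varphi(\epsilon)/4$. By Chernoff's inequality, the number $k$ of useful rounds is at least $C_1D/8$, except with probability $e^{-u}$.

**Each useful round gives an almost linear constraint.** In a useful round, take the pair $(I_t,j)$ attaining $M(y_t)$. Choose the phases of its vectors $b_\pm$ so that $\beta_\pm=b_\pm^*y_t\ge0$. Put
$$\rho=\sqrt{\beta_+^2+\beta_-^2},\qquad n=\frac{\beta_+b_+-\beta_-b_-}{\rho},\qquad\pi_t=W_tn,\qquad w_t=W_tb_+.$$
Since $v_{I_t}\in\operatorname{span}(b_\pm)$, we have $\rho\ge m(y_t)\ge L\eta/\sqrt d$. Moreover,
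$$0\le n^*y_t=(\beta_+^2-\beta_-^2)/\rho\le\sqrt2M(y_t)\le2\epsilon/\sqrt d,$$
so $1/2\le\|\pi_t\|\le1$.

The constraint for this pair is $(Q_tb_+)^*\hat XQ_tb_+\ge(Q_tb_-)^*\hat XQ_tb_-$. Substitute $Q_tb_\pm=\beta_\pm h+W_tb_\pm$ and use $Y\succeq0$ to get
$$0\le\beta_+^2-\beta_-^2+2\rho\langle z,\pi_t\rangle+w_t^*Yw_t.$$
Hence
$$(-\langle z,\pi_t\rangle)_+\le\frac\epsilon{\sqrt d}+\frac{\sqrt d}{2L\eta}\,w_t^*Yw_t.\tag{4.5}$$

**Summing the constraints.** Usefulness depends only on $(y_t)$, on which we condition. All sums below run over useful rounds. Since $k\ge C_1D/8$, with probability at least $1-Ce^{-u}$,
$$\Big\|\sum w_tw_t^*\Big\|+\Big\|\sum\pi_t\pi_t^*\Big\|\le\frac{Ck}d,\qquad\sum(-\langle x,\pi_t\rangle)_+\ge\frac{ck}{\sqrt d}\|x\|\quad\text{for all }x\in h^\perp.$$
The first estimate follows from Bernstein's inequality on a net. For the second, fix a unit $x$. Each summand has mean at least $c/\sqrt d$ and sub-Gaussian norm at most $C/\sqrt d$, so the estimate fails with probability at most $2e^{-ck}$. By the first estimate, the sum is $Ck/\sqrt d$-Lipschitz in $x$. A net of constant mesh and size $C^d$ thus suffices.

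The constants in these two estimates do not depend on $L$. Summing (4.5) and applying (4.3) gives
$$c\|z\|\le\epsilon+\frac{C\sigma}{L\eta}\le\epsilon+\frac{CC_0}L\|z\|.$$
Take $L=2CC_0/c$. Then $\|z\|\le C\epsilon$, and (4.4) proves (b). ∎

We record a consequence. Suppose $\varphi(\epsilon)\ge\min\{\varphi_0,a\epsilon\}$ for all $\epsilon$, and $T\varphi_0\ge2C_1d$. Apply (b) with $\epsilon=C_1(d+u)/(aT)$ for $0\le u\le T\varphi_0/(2C_1)$, and integrate the tail. This gives
$$\mathbb E\sin^k(\hat h_T,h)\le C\Big(\frac d{aT}\Big)^k+Ce^{-cT\varphi_0},\qquad k\in\{2,4\}.\tag{4.6}$$

### 4.3 Proof of Theorem 3.2

Fix a deterministic design with lists $a_t=(a_{t,i})_i$, and let $\epsilon\le1$. Take $x=g+\epsilon w\in\mathbb C^d$ and $h=x/\|x\|$, which is uniform on the sphere. For $J=(I_1,\dots,I_T)$, we have $H(J\mid g)\le\sum_t\mathsf H_{a_t}(\epsilon)$. Also $\mathbb P\{\|x\|^2>8d\}\le1/4$. Lemma 4.5 with $r=1$ therefore shows, for every estimator $\hat h$, that
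$$\sum_t\mathsf H_{a_t}(\epsilon)\le d\quad\Longrightarrow\quad\mathbb P\{\sin(\hat h,h)\ge c\epsilon\}\ge\tfrac14.\tag{4.7}$$
The prior does not depend on the design, so random designs are covered by conditioning. By Lemma 4.4(a), we may take $\epsilon=\min\{1,d/(CNT)\}$. This proves the lower bound.

For the upper bound, Lemma 4.3 permits $\varphi_0=1$ and $a=N/(2\pi)$ in (4.6). When $T\ge C\log N$, the exponential term is at most $C(NT)^{-2}$. ∎

### 4.4 Proof of Theorem 3.3

**Part (a).** By Lemmas 4.2 and 4.3 and monotonicity, $\varphi(\epsilon)\ge\min\{\varphi_0,\operatorname{Per}(\mathcal V)\epsilon/2\}$ for some $\varphi_0=\varphi_0(\mathcal V)>0$. The upper bound follows from (4.6) once $C_{\mathcal V}$ is large enough.

If $Q_t^*Q_t=I_p$, then $Q_t^*$ maps standard Gaussians to standard Gaussians, so $\mathsf H_{a_t}=\mathsf H_{\mathcal V}$. The lower bound follows from (4.7) and Lemma 4.4(b), with $\epsilon=d/(CT\operatorname{Per}(\mathcal V))$.

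**Reduction of (b) to a posterior draw.** Implicit constants may now depend on $d$ and $\mathcal V$. Give $h$ the uniform prior. The posterior is uniform on the set of vectors consistent with the reports.

Let $\bar X$ be the posterior mean of $hh^*$, and put $\delta=1-\lambda_{\max}(\bar X)$. A uniformly chosen leading eigenvector of $\bar X$ is a Bayes estimator. It is unitarily equivariant, so it has constant risk and is minimax. Therefore $(\mathcal R_T^{\rm Haar})^2=\mathbb E\delta$.

Let $x$ be a posterior draw, conditionally independent of $h$. Since $(1-\delta)^2\le\|\bar X\|_F^2\le(1-\delta)^2+\delta^2$,
$$\mathbb E[\sin^2(x,h)\mid\text{data}]=1-\|\bar X\|_F^2=2\delta+O(\delta^2).$$
We have $\delta\le\mathbb E[\sin^2(\hat h_T,h)\mid\text{data}]$, so (4.6) gives $\mathbb E\delta^2=O(T^{-4})$. The pairs $(\hat h_T,x)$ and $(\hat h_T,h)$ have the same law, so the triangle inequality also gives
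$$\mathbb E\sin^4(x,h)=O(T^{-4}).\tag{4.8}$$
It now suffices to prove the convergence in distribution
$$T\sin(x,h)\Rightarrow\|\zeta\|/(\sqrt2\nu).\tag{4.9}$$
Indeed, (4.8) and (4.9) imply $T^2\,\mathbb E\delta\to\mathbb E\|\zeta\|^2/(4\nu^2)=\kappa_d^2/\operatorname{Per}(\mathcal V)^2$.

**The limiting cell.** By invariance we may fix $h$. Represent almost every line by $h+z/T$ with $z\in h^\perp\cong\mathbb R^{2d-2}$. In this chart the uniform measure has density proportional to $(1+\|z\|^2/T^2)^{-d}$, and
$$T\sin(x,h)=\|z\|(1+\|z\|^2/T^2)^{-1/2}.$$
Let $Z_T$ be the set of consistent $z$, and fix $L>0$. On the ball $\|z\|\le L$, the constraint $(t,j)$ can fail only if $M_{I_tj}(y_t)\le\sqrt2L/T$. Call such a constraint *near*.

By Lemma 4.2, with probability tending to one no round has two near constraints. By the same lemma, the numbers $r_t=TM(y_t)/\sqrt2$ that lie in $[0,L]$ converge to a Poisson process of rate $\sqrt2\nu$ on that interval.

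Use $b_\pm$ and $\beta_\pm$ as in Section 4.2. If a near constraint has $\beta_-<T^{-1/2}$, then the projection of $y_t$ onto one of finitely many complex planes has squared norm $O(1/T)$. This has probability $O(T^{-2})$ per round. We may therefore assume $\beta_\pm\ge T^{-1/2}$ for all near constraints.

For $\beta>0$ and $s\in\mathbb C$, we have $0\le|\beta+s|-\beta-\operatorname{Re}s\le|s|^2/(2\beta)$. Thus, uniformly for $\|z\|\le L$,
$$\frac T{\sqrt2}M_{I_tj}(y_t+W_t^*z/T)=r_t+\Big\langle\frac{W_t(b_+-b_-)}{\sqrt2},z\Big\rangle+O(L^2T^{-1/2}).$$
The vector in the inner product has squared norm $1-M(y_t)^2/2=1-O(T^{-2})$. Its direction, denoted $-\theta_t$, is uniform and independent of $y_t$. Each near constraint therefore reads $\langle\theta_t,z\rangle\le r_t+o(1)$, uniformly on the ball.

Couple the finitely many marked points $(r_t,\theta_t)$ with their Poisson limit. Inside the ball, the symmetric difference of $Z_T$ and $Z/(\sqrt2\nu)$ then has volume tending to zero in probability. The limiting set has positive volume there. Consequently, a draw from the posterior restricted to the ball converges in law to a uniform point of $Z/(\sqrt2\nu)$ restricted to the ball.

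Removing the restriction changes the first law by at most $\mathbb P\{\|z\|>L\}$ in total variation. By (4.8), the upper limit of this quantity is $O(L^{-4})$. The change in the second law also vanishes as $L\to\infty$, because $Z$ is bounded. This proves (4.9). The bounds on $\kappa_d$ follow from (a). ∎

### 4.5 Proof of Theorem 3.4

Since $\|v_i-v_j\|^2\ge2(1-\mu)$, Sudakov's inequality gives $\Lambda\ge c(1-\mu)\log N$. For $T\le Cd$, the upper bound follows from Theorem 3.1(a) and the trivial bound one.

For $T\ge Cd$, Lemma 4.3 permits $\varphi_0=c$ and $a=c\sqrt\Lambda$ in (4.6). The exponential term is at most $Cd^2/(T^2\Lambda)$, because $\Lambda\le d$. This completes the upper bound.

For the lower bound, let $\epsilon$ be (3.1) multiplied by a small constant depending on $\mu$. Lemma 4.4(c) gives $T\mathsf H_{\mathcal V}(\epsilon)\le d$, and (4.7) applies to every orthonormal design. ∎

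### 4.6 Proof of Theorem 3.5

**Upper bound.** Write $Q_t=[q_t,q_t']$. The objective in (2.1) is
$$\ell(X)=\sum_t\operatorname{Re}\big(e^{2\pi\mathrm iI_t/N}q_t^*Xq_t'\big).$$
The constraints require $q_t^*Xq_t'$ to lie in the closed sector of width $2\pi/N$ that contains $q_t^*\Sigma q_t'$.

Each summand of $\ell(\Sigma)$ is $|q_t^*\Sigma q_t'|$ times the cosine of an independent angle, uniform on $[-\pi/N,\pi/N]$. It is nonnegative, with mean at least $c\|\Sigma\|_F$ and second moment at most $\|\Sigma\|_F^2$. By (4.1), except with probability $e^{-cT}$,
$$\ell(\Sigma)\ge cT\|\Sigma\|_F\ge cT/\sqrt r.$$

Write $\hat X=\alpha\Sigma+\Delta$ with $\langle\Delta,\Sigma\rangle=0$, so that $\alpha\ge0$. Optimality gives $(1-\alpha)\ell(\Sigma)\le\ell(\Delta)\le\sum_t|\zeta_t(\Delta)|$. By Lemma 4.6,
$$\operatorname{tr}\Delta=1-\alpha\le C\sqrt r\,\|\Delta\|_F+C\sqrt{rd/T}\,\|\Delta\|_1.$$
Since $\Delta$ has at most $r$ negative eigenvalues, $\|\Delta\|_1\le\operatorname{tr}\Delta+2\sqrt r\|\Delta\|_F$. For $T\ge Crd$ it follows that
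$$\|\Delta\|_1\le C\sqrt r\|\Delta\|_F,\qquad\|\hat X\|_1\le C\sqrt r\|\hat X\|_F.\tag{4.10}$$

Let $\delta_t$ be the angle from $\vartheta_t$ to the counterclockwise edge of its sector. Feasibility gives $\operatorname{Im}(e^{-\mathrm i\delta_t}\zeta_t(\hat X))\le0$. Since $\zeta_t(\Sigma)$ is real,
$$(\operatorname{Im}\zeta_t(\Delta))_+\le\delta_t|\zeta_t(\hat X)|.\tag{4.11}$$
Let $K$ be a large absolute constant, with $T\ge Krd$. Select the rounds with $\delta_t\le\epsilon:=2\pi Krd/(NT)$. Except with probability $e^{-Krd/8}$, there are at least $Krd/2$ of them.

The selection is independent of the functionals $\zeta_t$, so Lemma 4.6 applies to the selected rounds. Averaging (4.11) over them and using (4.10) gives $c\|\Delta\|_F\le C\epsilon\|\hat X\|_F$. This is the asserted bound. The failure probabilities sum to at most $e^{-d}$.

**Lower bound.** Condition on the design and delete repeated matrices within each round. Take $H=x=g+\epsilon w\in\mathbb C^{d\times r}$, with $\epsilon\le1$. We use a rotation argument, as in [2].

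Along the stationary path $g\cos\theta+w\sin\theta$, each score has the form $\alpha+\beta\cos2\theta+\gamma\sin2\theta$. Almost surely, two scores agree at most twice on $[0,\pi)$. The maximum of $N$ continuous functions on an interval that pairwise agree at most twice has at most $2N-1$ pieces [15]. By stationarity, the reports for $g$ and $x$ differ with probability $\rho\le2N\epsilon/\pi\le N\epsilon$. Hence
$$H(I_t\mid g)\le\rho\log(eN/\rho)\le N\epsilon\log(e/\epsilon).$$
The choice $\epsilon=c\,rd/(NT\log(eNT/(rd)))$ makes the total entropy at most $rd$.

Let $\hat P$ project onto $r$ leading left singular vectors of $\hat\Sigma$. A multiple of $\hat\Sigma$ lies within $\sin(\hat\Sigma,\Sigma)\|xx^*\|_F$ of $xx^*$. Its best rank-$r$ approximation lies within twice that distance. Therefore
$$s_{\min}(x)\,\|(I-\hat P)x\|_F\le\|(I-\hat P)xx^*\|_F\le2\sin(\hat\Sigma,\Sigma)\|xx^*\|_F.$$
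Since $r\le d/2$, all singular values of $x$ lie in $[c\sqrt d,C\sqrt d]$ with probability at least $3/4$. Lemma 4.5 now gives $\sin(\hat\Sigma,\Sigma)\ge c\epsilon$ with probability at least $1/4$ under this prior, and hence for some channel. ∎

## 5 Proofs of Technical Lemmas

### 5.1 Proof of Lemma 4.1

After changing phases, write $v_i=\alpha_iv_1+w_i$ with $\alpha_i\ge0$ and $w_i\perp v_1$. Put $s=\max_i\|w_i\|=\max_i\|P_i-P_1\|\in(0,1]$. We have
$$\lambda=\mathbb E\max_ig^*(P_i-P_1)g\ge s\,\mathbb E(|b_+^*g|^2-|b_-^*g|^2)_+=s/2,$$
where $b_\pm$ belong to a pair attaining $s$. Thus $s\Lambda=s+s\lambda\le3\lambda$, and $\|B(x)\|_1\le4s\le12\lambda/\Lambda$.

Put $g_1=v_1^*g$ and $U=\max_i|w_i^*g|$, attained at index $k$. Given the component of $g$ orthogonal to $v_1$, with an absolute positive probability we have $1\le|g_1|\le2$ and $2\operatorname{Re}(\bar g_1w_k^*g)\ge U$. On that event,
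$$|v_k^*g|^2-|g_1|^2\ge\alpha_kU+U^2-4s^2\ge U-5s^2,$$
because $(1-\alpha_k)U\le sU\le U^2+s^2$. The maximum defining $\lambda$ is nonnegative, so $\lambda\ge c(\mathbb EU-5s^2)$. Hence $\mathbb EU\le C\lambda$.

Let $S(x)=\max_i\|(P_i-\bar P)x\|$. The identity $(P_i-P_1)g=(\alpha_iv_i-v_1)g_1+v_iw_i^*g$ gives $S(g)\le2(s|g_1|+U)$. Also $S(g)\le2m(g)$. Therefore
$$\mathbb ES(g)\le C\min\{\lambda,\sqrt\Lambda\}\le C\lambda/\sqrt\Lambda.$$
Since $S$ is $2s$-Lipschitz, its sub-Gaussian norm obeys the same bound.

The function $F(g)=\max_ig^*(P_i-\bar P)g$ has mean $\lambda$ and gradient norm at most $2S(g)$. Poincaré's inequality gives $\mathbb EF(g)^2\le C\lambda^2$. All these bounds transfer to $y$ by homogeneity, the independence in $g=\|G\|y$, and the relations $\mathbb E\|G\|^2=d$ and $\mathbb E\|G\|^{2k}\ge d^k$. ∎

### 5.2 Proof of Lemma 4.2

Fix $i\ne j$. For $u\ge0$, form $G_u$ from $G$ by replacing the modulus of $b_+^*g$ with $|b_-^*g|+u$. Let $g_u$ consist of its first $p$ coordinates. The replaced modulus is independent of the remaining data and has density $f(r)=2re^{-r^2}$. For $R(\cdot)\equiv1$ or $R(\cdot)=\|\cdot\|$, we therefore have
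$$\mathbb P\{g\in\Omega_i,\ M_{ij}(g)\le\epsilon R(G)\}=\mathbb E\int_0^\infty f(|b_-^*g|+u)\,\mathbf 1\{g_u\in\Omega_i,\ u\le\epsilon R(G_u)\}\,du.$$

We claim that $M_{ik}(g_0)\ne0$ almost surely for $k\notin\{i,j\}$. Write $g_0=r(e^{\mathrm i\theta}b_++e^{\mathrm i\theta'}b_-)+g'$ with $g'\perp b_\pm$. The quantity $g_0^*(P_i-P_k)g_0$ is real-analytic in $(r,\theta,\theta',g')$, so it vanishes either on a null set or identically. In the second case, comparing coefficients shows that $P_i-P_k$ is a real multiple of $b_+b_+^*-b_-b_-^*$. Then $P_i,P_j,P_k$ are three distinct collinear points on the Frobenius unit sphere, which is impossible.

Substitute $u=\epsilon v$. For $\epsilon\le1/2$, the indicator forces $v\le2R(G_0)$. By dominated convergence, the probability above divided by $\epsilon$ tends to
$$\mathbb E\big[R(G_0)f(|b_-^*g|)\mathbf 1\{g_0\in\Omega_i\}\big].\tag{5.1}$$
If we also impose $M_{ik}(g)\le\epsilon R(G)$, the claim shows that the limit is zero.

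Now sum over indices. For both $x=g$ and $x=y$, we obtain $\mathbb P\{n_\epsilon(x)\ge2\}=o(\epsilon)$. Moreover, $\mathbb En_\epsilon(x)/\epsilon$ and $\mathbb P\{M(x)\le\epsilon\}/\epsilon$ have a common finite limit.

Call the limit for $y$ by $\nu'$. Since $M(g)=\|G\|M(y)$ with independent factors, dominated convergence gives
$$\operatorname{Per}(\mathcal V)=\nu'\,\mathbb E\|G\|^{-1}=\nu'\,\Gamma(d-\tfrac12)/\Gamma(d).$$
So $\nu'=\nu$. Taking $d=p$ shows that $\varphi(\epsilon)/\epsilon\to\operatorname{Per}(\mathcal V)/(\sqrt p\,\mathbb E\|g\|^{-1})$. The last assertion follows from $p^{-1/2}\le\mathbb E\|g\|^{-1}\le(p-1)^{-1/2}$. ∎

Formula (5.1) also gives the values in Remark 3.1. For an orthonormal codebook,
$$\operatorname{Per}(\mathcal V)=N(N-1)\int_0^\infty f(r)^2(1-e^{-r^2})^{N-2}\,dr.$$
This is twice the mean of the second largest $|v_i^*g|$, whose second moment is $\sum_{k=2}^N1/k$. For co-phasing with $N\ge3$, only the $2N$ ordered pairs of neighbors contribute. Each wall is half of its bisector and contributes $\frac12\int f^2=\frac12\sqrt{\pi/8}$. The case $N=2$ is orthonormal and obeys the same formula $N\sqrt{\pi/8}$.

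### 5.3 Proof of Lemma 4.3

Put $\bar m=\mathbb Em(g)$. Since $\operatorname{Var}m(g)\le1/2$ and $\Lambda\ge1$, we have $\bar m^2\ge\Lambda/2$. If $g\in\Omega_i$, then $|v_i^*g|\ge\bar m/2$ or $m(g)\le\bar m/2$. Also, each $M_{ij}(g)$ is symmetrically distributed. Thus
$$\mathbb P\{g\in\Omega_i\}\le\min\{\tfrac12,\ 2e^{-\Lambda/8}\}.$$
Writing this probability as $\Phi(-x_i)$, we get $x_i\ge0$ and $1+x_i\ge c\sqrt\Lambda$.

Let $\varsigma$ be the uniform measure on the unit sphere of $\mathbb C^p$. This sphere has Ricci curvature $2p-2$. By the Bakry–Ledoux inequality [16], the geodesic $s$-neighborhood $A^s$ of any Borel set $A$ satisfies
$$\Phi^{-1}(\varsigma(A^s))\ge\Phi^{-1}(\varsigma(A))+s\sqrt{2p-2}.$$
Let $A$ consist of the unit vectors in $\Omega_i$ with $\sqrt pM>\epsilon$, and take $s=\epsilon/\sqrt{2p}$. Then $A^s\subset\Omega_i$, so
$$\varsigma(A)\le\Phi(-x_i-\epsilon/\sqrt2)\le\Phi(-x_i)\,e^{-c\epsilon\sqrt\Lambda}.$$
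The last step uses that the normal hazard rate at $x\ge0$ is at least $c(1+x)$. Summing over $i$ gives $1-\varphi(\epsilon)\le e^{-c\epsilon\sqrt\Lambda}$.

For co-phasing, let $\omega=g/\|g\|$. The angle $\alpha$ between $\arg(\omega_2/\omega_1)$ and the nearest sector edge is uniform on $[0,\pi/N]$. Rotating $\omega_2$ through $\alpha$ reaches a wall and moves $\omega$ by at most $\alpha$. Hence $\sqrt2M(\omega)\le2\alpha$, which proves the second bound. ∎

### 5.4 Proof of Lemma 4.4

**Entropy is controlled by a boundary tube.** Put $\psi(q)=-q\log q$. Let $\Omega$ be closed, let $x=x_0+\epsilon w$ with $x_0$ fixed, and put $q=\mathbb P\{x\in\Omega\}$. We claim that
$$\psi(q)\le C\int_0^\infty e^{-u}\,\mathbb P\{0<\operatorname{dist}(x,\Omega)\le\epsilon u\}\,du.\tag{5.2}$$
We may assume $0<q<1$. By Gaussian isoperimetry [13], the probability in the integrand is at least $\Phi(\Phi^{-1}(q)+\sqrt2u)-q$.

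If $q\ge1/2$ and $u\ge1$, this is at least $(1-q)/2\ge\psi(q)/2$. If $q<1/2$ and $u\ge1+\sqrt{\log(1/q)}$, it is at least $\Phi(\sqrt2)-1/2$. In that case the integral is at least $ce^{-\sqrt{\log(1/q)}}\ge c\psi(q)$. This proves (5.2).

**Part (a).** If all vectors vanish, there is nothing to prove. Otherwise, discard zero vectors and vectors equal to an earlier one up to phase. Ties then have probability zero, and
$$\mathsf H_a(\epsilon)=\sum_i\mathbb E\psi(q_i),$$
where $q_i$ is the conditional probability, given $g$, that $i$ wins at $x=g+\epsilon w$. It suffices to show $\mathbb E\psi(q_i)\le C\epsilon$ for each $i$.

After a common scaling and a unitary change of coordinates, $a_i=e_1$. Write $x=(x_1,x')$. The winning region has the form
$$\Omega=\{x:|\alpha_jx_1+u_j^*x'|\le|x_1|\text{ for all }j\}.$$
Let $\Omega_{x_1}$ and $\Omega^{x'}$ be its sections with $x_1$ and $x'$ held fixed, respectively.

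The functional $\operatorname{Ent}f=\mathbb Ef\log f-\mathbb Ef\log\mathbb Ef$ equals $\psi(q)$ on an indicator of mean $q$. On a product of two probability spaces it satisfies $\operatorname{Ent}f\le\mathbb E\operatorname{Ent}_1f+\mathbb E\operatorname{Ent}_2f$, where $\operatorname{Ent}_k$ integrates only the $k$th factor [13]. Apply this to $w=(w_1,w')$, and then apply (5.2) to each section. It remains to prove, for all $r>0$, that
$$\mathbb P\{0<\operatorname{dist}(x',\Omega_{x_1})\le r\}\le Cr,\qquad\mathbb P\{0<\operatorname{dist}(x_1,\Omega^{x'})\le r\}\le Cr.\tag{5.3}$$
Both distances are positively homogeneous in $x$, and $x$ is a standard Gaussian multiplied by $\sqrt{1+\epsilon^2}\ge1$. We may therefore take $x$ to be standard.

*The convex section.* For $x_1\ne0$ we have $\Omega_{x_1}=x_1K$, where
$$K=\{z:|\alpha_j+u_j^*z|\le1\text{ for all }j\}$$
is closed and convex. By circular symmetry of $x'$, we may replace $x_1$ by $s=|x_1|$. Its density satisfies $2se^{-s^2}\le Ce^{-s^2/2}$. At the cost of an absolute factor, we may thus treat $(s,\sqrt2x')$ as a real standard Gaussian vector, restricted to $s>0$.

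If $K$ is empty, so is the first event in (5.3). Otherwise, that event places this vector at a distance in $(0,\sqrt2r]$ from the closed convex cone generated by $\{1\}\times\sqrt2K$. By the conic Steiner formula [17], the distance from a real standard Gaussian to a closed convex cone is a mixture of $\chi_k$ laws with $k\ge0$, where $\chi_0=0$. For $k\ge1$ these laws have uniformly bounded densities. The first estimate follows.

*The planar section.* Fix $x'$ and put $K'=\{\xi\in\mathbb C:\xi x'\in K\}$, a closed convex set. A nonzero $x_1$ lies in $\Omega^{x'}$ exactly when $1/x_1\in K'$.

Suppose $\rho\ge2r$, $\rho\le|x_1|<2\rho$ and $0<\operatorname{dist}(x_1,\Omega^{x'})\le r$. A nearest point of the section has modulus at least $\rho/2$. Hence $1/x_1$ lies outside the convex set $K'\cap\{|\xi|\le2/\rho\}$, but within $2r/\rho^2$ of it.

That convex set has perimeter at most $4\pi/\rho$. By the planar Steiner formula, the possible values of $1/x_1$ occupy area at most $Cr/\rho^3$. Inversion has Jacobian at most $16\rho^4$ on these values. So the possible values of $x_1$ have probability at most $Cr\rho e^{-\rho^2}$. Summing over $\rho=2r,4r,8r,\dots$ and adding $\mathbb P\{|x_1|<2r\}\le2r$ proves the second estimate.

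**Part (b).** If $x\notin\Omega_j$, then $\operatorname{dist}(x,\Omega_j)\ge M_{\iota(x)j}(x)/\sqrt2$. Summing (5.2) over the regions and using homogeneity gives
$$\mathsf H_{\mathcal V}(\epsilon)\le C\int_0^\infty e^{-u}\,\mathbb En_{\sqrt2\epsilon u}(g)\,du.\tag{5.4}$$
By Lemma 4.2, $\mathbb En_r(g)/r$ is bounded and tends to $\operatorname{Per}(\mathcal V)$ as $r\downarrow0$. This limit is positive by Lemma 4.3. Dominated convergence proves (b).

**Part (c).** We use a conditioning argument in the spirit of anti-concentration bounds for Gaussian maxima [18]. Fix $j$ and condition on everything except $R=|v_j^*g|$, for which $\mathbb P\{R\ge s\}=e^{-s^2}$.

The function $R\mapsto R-\max_{k\ne j}|v_k^*g|$ increases with slope at least $1-\mu$. Let $R_0\ge0$ be its zero, so that $j$ wins when $R>R_0$. Put $r'=r/(1-\mu)$. The conditional probability of $m(g)-|v_j^*g|\le r$ is at most
$$e^{-(R_0-r')_+^2}\le e^{-R_0^2}e^{2r'R_0}.$$
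This is at most the conditional expectation of $\mathbf 1\{\iota(g)=j\}e^{2r'm(g)}$.

Put $\ell=\sqrt{1+\log N}$, which bounds $\mathbb Em(g)$. Summing over $j$ and using Gaussian concentration gives
$$\mathbb E\,\#\{j\ne\iota(g):m(g)-|v_j^*g|\le r\}\le\min\{e^{2r'\ell+r'^2},e^{\ell^2}\}-1\le e^{3\ell r'}-1.$$
If $M_{\iota(g)j}(g)\le\sqrt2\epsilon u$, then $g$ is within $\epsilon u$ of the bisector, so $m(g)-|v_j^*g|\le2\epsilon u$. With $\ell'=\ell/(1-\mu)$, (5.4) now gives
$$\mathsf H_{\mathcal V}(\epsilon)\le C\int_0^\infty e^{-u}(e^{6\ell'\epsilon u}-1)\,du\le C\ell'\epsilon\qquad\text{if }\ell'\epsilon\le1/12.$$

For general $\epsilon$, let $k=\lceil(12\ell'\epsilon)^2\rceil$. Write $w=k^{-1/2}(w_1+\dots+w_k)$ with independent standard summands, and put $J=\iota(g+\epsilon w)$. The chain rule and independence give
$$H(J\mid g)=\sum_{l=1}^kI(w_l;J\mid g,w_1,\dots,w_{l-1})\le\sum_{l=1}^kH\big(J\mid g,(w_{l'})_{l'\ne l}\big).$$
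By scale invariance, each term on the right equals $\mathsf H_{\mathcal V}(\epsilon')$ for some $\epsilon'\le\epsilon/\sqrt k$. The sum is therefore at most $C\ell'\epsilon\sqrt k\le C(\ell'\epsilon+\ell'^2\epsilon^2)$. ∎

### 5.5 Proof of Lemma 4.5

Condition on any extra randomness. Let $\mathcal E=\{\|(I-\hat P)x\|_F\le\delta\epsilon\sqrt{rd}\}$ and $n=r(d-r)\ge rd/2$. Let $\mathbb Q$ be the product of the laws of $w$ and $(g,J)$.

Under $\mathbb Q$, given $(g,J)$, the event $\mathcal E$ confines a standard Gaussian in $\mathbb C^n$ to a ball of radius $\delta\sqrt{rd}$. For a small absolute $\delta$,
$$\mathbb Q(\mathcal E)\le(\delta^2rd)^n/n!\le(2e\delta^2)^n\le e^{-4rd}.$$
The relative entropy of the true law with respect to $\mathbb Q$ is $I(w;J\mid g)\le rd$. Data processing, applied to the indicator of $\mathcal E$, gives $\mathbb P(\mathcal E)\le(rd+\log2)/(4rd)\le1/2$. ∎

### 5.6 Proof of Lemma 4.6

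Multiplying $q_t'$ by a unit scalar preserves its law, shifts $\vartheta_t$ and fixes $\zeta_t$. This proves the first assertion.

**Means.** Drop the subscript $t$. We have $\mathbb E|\zeta(\Delta)|^2=\|\Delta\|_F^2$. Exchanging $q$ and $q'$ conjugates $\zeta(\Delta)$, so $\operatorname{Im}\zeta(\Delta)$ is symmetrically distributed.

Let $\pi$ be the component of $\Delta q$ orthogonal to $\Sigma q$. Given $q$ and $q^*\Sigma q'$, the variable $\operatorname{Im}\zeta(\Delta)$ is Gaussian with variance $\|\pi\|^2/2$. Hence
$$\mathbb E(\operatorname{Im}\zeta(\Delta))_+=\tfrac12\mathbb E|\operatorname{Im}\zeta(\Delta)|\ge c\,\mathbb E\|\pi\|.$$
If $\langle\Delta,\Sigma\rangle=0$, the Gaussian fourth-moment formula gives
$$\mathbb E\|\pi\|^2\|\Sigma q\|^2=\mathbb E\|\Delta q\|^2\|\Sigma q\|^2-\mathbb E|q^*\Sigma\Delta q|^2=\|\Delta\|_F^2\|\Sigma\|_F^2.$$
By Cauchy–Schwarz and $\|\pi\|\le\|\Delta q\|$, the left side is at most
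$$(\mathbb E\|\pi\|)^{1/2}\big(\mathbb E\|\Delta q\|^3\|\Sigma q\|^4\big)^{1/2}\le C(\mathbb E\|\pi\|)^{1/2}\|\Delta\|_F^{3/2}\|\Sigma\|_F^2.$$
Thus $\mathbb E\|\pi\|\ge c\|\Delta\|_F$.

**Deviations.** Let $\phi(\zeta)$ be any of $|\operatorname{Re}\zeta|$, $|\operatorname{Im}\zeta|$ and $(\operatorname{Im}\zeta)_+$. Each applies a contraction vanishing at zero to a real linear functional. Let $\varepsilon_t$ be independent random signs. Symmetrization and the contraction principle [19, Theorem 4.12] each cost a factor two in $L^d$. They bound the $L^d$ norm of
$$\sup_{\|\Delta\|_1\le1}\Big|\sum_t\big(\phi(\zeta_t(\Delta))-\mathbb E\phi(\zeta_t(\Delta))\big)\Big|$$
by four times the $L^d$ norm of $\big\|\sum_t\varepsilon_te^{-\mathrm i\vartheta_t}q_t'q_t^*\big\|$.

Tested against two unit vectors, these summands are independent, centered and uniformly subexponential. Bernstein's inequality on nets bounds the operator norm by $C(\sqrt{k(d+u)}+d+u)$, except with probability $Ce^{-u}$. Since $k\ge d$, its $L^d$ norm is at most $C\sqrt{kd}$.

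By Markov's inequality, all three suprema are at most $C\sqrt{kd}$ with probability at least $1-e^{-4d}$. Combining this with the means and with $|\zeta|\le|\operatorname{Re}\zeta|+|\operatorname{Im}\zeta|$ proves both estimates. ∎

## 6 Conclusion and Future Work

Non-adaptive hard-PMI feedback has recovery limit $d/(NT)$ once $T\gtrsim d+\log N$, and a semidefinite program reaches it. For a prescribed codebook under Haar probing, the Gaussian perimeter determines the asymptotic risk exactly. Separating the codewords helps a single report, but it keeps the perimeter small and is costly when many reports are combined.

Several questions remain. The SDP is shown to match the exact risk only up to an absolute factor, and the threshold $C_{\mathcal V}$ is not explicit for a general codebook. Theorem 3.5 leaves a logarithmic gap. We do not know whether co-phasing maximizes the perimeter exactly. Finally, all results assume noiseless reports and non-adaptive probing. Pilot noise will limit the benefit of fine co-phasing, and the best codebook at a given noise level is still to be found.
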